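# Distributed Online Convex Optimization with Adversarial Constraints: The Price of Unknown Curvature under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether agents facing adversarial constraints need to know the strong convexity parameter $\mu$ of their losses. If $\mu$ is known and Slater's condition holds, network regret and network cumulative constraint violation over $T$ rounds can both be $\mathcal O(\log T)$, with constants independent of the dimension. We show that regret can adapt to an unknown $\mu$, but dimension-free violation bounds cannot. Given regret targets $R_\mu(t)$, let $\rho(t)=\inf_\mu\{R_\mu(t)+\mu t/4\}$. Under mild conditions on the targets, the least violation of a deterministic gradient-based method meeting all of them is $\Theta(\sum_{t\le T}1/\rho(t))$, however large the actual curvature is. A distributed algorithm attains this order. Two consequences hold even for randomized methods that observe all derivatives of the current loss at polynomially many points. First, violation $\mathcal O(V(T))$ is compatible with sublinear regret for every $\mu>0$ if and only if $V(T)/\log T\to\infty$, and the regret can then be logarithmic. Second, $\mathcal O(\sqrt T)$ regret on convex losses forces $\Omega(\sqrt T)$ violation on isotropic quadratic losses. Both obstructions disappear for a decision maker that can re-evaluate past functions.

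## I. INTRODUCTION

In online convex optimization, a decision maker picks a point $x_t$ in each of $T$ rounds and then suffers a convex loss $l_t(x_t)$. Its regret is the excess of its total loss over that of the best fixed point. Online gradient descent has regret $\mathcal O(\sqrt T)$ [2]. For $\mu$-strongly convex losses, the stepsize $1/(\mu t)$ gives $\mathcal O(\mu^{-1}\log T)$ [3].

The parameter $\mu$ is seldom available, and in this classical setting it is not needed. The method of [4] adapts when the curvature of each loss is revealed. MetaGrad [5] introduced adaptation from gradients alone, and its extension Maler [6] attains both rates above without knowing $\mu$.

### A. Online Convex Optimization with Adversarial Constraints

Suppose that a convex constraint $g_t(x)\le0$ is also revealed after each decision. Under Slater's condition, [7] obtained $\mathcal O(\sqrt T)$ regret and violation, where violations in some rounds may be offset by slack in others. Cumulative constraint violation [8] allows no such offset.

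For this stricter metric and without Slater's condition, Sinha and Vaze [9] obtained $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation. For strongly convex losses their bounds are $\mathcal O(\log T)$ and $\mathcal O(\sqrt{T\log T})$. Sarkar and Sinha [10] reduced the last bound to $\mathcal O(\log T)$ with a constant depending on the dimension. Sarkar and Chakrabartty [11] made that dependence polynomial, using exact minimizers of the accumulated loss. The lower bounds in these works treat one class of losses at a time.

### B. Distributed Online Convex Optimization with Unknown Curvature

In the distributed model of [12], each agent privately observes one summand of the loss and one block of the constraint. Yi et al. [1] proved two dimension-free results for strongly convex losses under Slater's condition. With stepsize $t^{-c}$, $c\in(0,1)$, network regret and violation are both $\mathcal O(T^{1-c})$ [1, Theorem 3]. With stepsize $1/(\mu t)$, both are $\mathcal O(\log T)$ [1, Theorem 4].

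Only the second result uses the value of $\mu$. In view of [5], [6], one would expect an adaptive method to match it. This paper asks *whether that is possible, and what the best bounds are when $\mu$ is unknown*.

### C. Main Contributions

- Theorem 1 gives a distributed algorithm that does not use $\mu$. It has $\mathcal O(\log T)$ regret for every $\mu>0$, with any prescribed violation rate that grows faster than $\log T$. In [1] the regret bound grows at least as fast as the violation bound under Slater's condition, since both contain the sum of the stepsizes.
- Theorem 2 gives a matching lower bound for every regular family of regret targets. The violation is determined by the regret that a method promises on nearly flat losses, even when the actual losses are strongly curved.
- Theorem 3 shows that randomization, higher derivatives and many queries per round do not remove the obstruction. In particular, the bounds of [1, Theorem 4] are unattainable from such feedback without prior knowledge of $\mu$.
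- Theorem 4 shows that the obstruction is one of information. A single agent that stores past functions adapts fully.

To our knowledge, these are the first lower bounds on adaptation to curvature under adversarial constraints, even for one agent. TABLE I compares the results.

**TABLE I.** Bounds for strongly convex losses.

| Reference | Problem type | Uses $\mu$ | Slater's condition | Dimension-free | Regret | Cumulative violation |
|---|---|---|---|---|---|---|
| [6] | Centralized | No | – | Yes | $\mathcal O(\log T)$ | No constraints |
| [9] | Centralized | Yes | No | Yes | $\mathcal O(\log T)$ | $\mathcal O(\sqrt{T\log T})$ |
| [10] | Centralized | Yes | No | No | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
| [1, Thm. 4] | Distributed | Yes | Yes | Yes | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
| [1, Thm. 3] | Distributed | No | Yes | Yes | $\mathcal O(T^{1-c})$ | $\mathcal O(T^{1-c})$ |
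| This paper | Distributed | No | Yes | Yes | $\mathcal O(\log T)$ | Exactly the rates $\omega(\log T)$ |
| This paper | Distributed | No | Yes | Yes | $\mathcal O(\log T)$, and $\mathcal O(\sqrt T)$ if only convex | $\Theta(\sqrt T)$ |

**Outline**: Section II states the problem. Section III describes the algorithm. Section IV presents the upper and lower bounds, Section V works out examples, and Section VI concludes. Proofs are in the Appendix.

**Notations**: $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean or induced norm, and $[\cdot]_+$ is the componentwise positive part. $\mathcal P_{\mathbb X}$ is the projection onto $\mathbb X$. $\nabla$ denotes a subgradient, or a matrix whose rows are subgradients. $\mathbf e_j$ is the $j$-th basis vector and $\mathbb B=\{x\in\mathbb R^p:\|x\|\le1/2\}$. Logarithms are natural.

## II. PROBLEM FORMULATION

In round $t$, each agent $i\in[n]$ selects $x_{i,t}\in\mathbb X\subset\mathbb R^p$. It then receives feedback on a loss $l_{i,t}:\mathbb R^p\to\mathbb R$ and a constraint $g_{i,t}:\mathbb R^p\to\mathbb R^{m_i}$. Let $l_t=\frac1n\sum_il_{i,t}$, let $g_t$ stack the $g_{i,t}$, and assume that $\mathcal X_T=\{x\in\mathbb X:g_t(x)\le0\ \forall t\in[T]\}$ is nonempty. As in [1], performance is measured by
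$$\operatorname{Net-Reg}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^Tl_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_{t=1}^Tl_t(x),$$
$$\operatorname{Net-CCV}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.$$

### A. Assumptions

**Assumption 1.** The set $\mathbb X$ is closed and convex, with diameter at most $1$. All $l_{i,t}$ and $g_{i,t}$ are convex, with $\|\nabla l_{i,t}\|\le1$ and $\|\nabla g_{i,t}\|\le1$ on $\mathbb X$.

Any known bounds reduce to these by rescaling.

**Assumption 2.** In round $t$, messages travel along the edges of a directed graph $\mathcal G_t$. The union of any $B$ consecutive graphs is strongly connected.

**Assumption 3** (Slater's condition). There are $x^\circ\in\mathbb X$ and $\epsilon\in(0,1/8]$ such that every component of every $g_t(x^\circ)$ is at most $-\epsilon$.

**Assumption 4.** For some $\mu\in[0,1/2]$, all $i,t$ and all $x,y\in\mathbb X$,
$$l_{i,t}(y)\ge l_{i,t}(x)+\langle\nabla l_{i,t}(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.$$

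The upper limits on $\epsilon$ and $\mu$ are harmless, since both assumptions persist when these parameters are decreased. We fix $n,B,\epsilon$ and write $\mathcal F_\mu$ for the instances satisfying Assumptions 1–4. Thus $\mathcal F_{1/2}\subseteq\mathcal F_\mu\subseteq\mathcal F_0$, and $\mathcal F_0$ allows all convex losses.

A *method* specifies an algorithm for every $p$ and $\mathbb X$. Its bounds must hold uniformly in $p$, as those of [1] do.

### B. Feedback Models

Under *gradient feedback*, agent $i$ observes values and subgradients of its functions at $x_{i,t}$ only. This is the model of [1] for the private functions.

Under *local feedback with $Q$ queries*, the network adaptively chooses up to $Q$ points of $\mathbb X$ after making its decisions in round $t$. At each point it receives an answer about the losses of round $t$. The only requirement is that functions agreeing in a neighborhood of the point give the same answer [13]. Derivatives of every order are therefore allowed. Answers may be remembered, but losses of earlier rounds cannot be queried.

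Our lower bounds remain valid if the constraints are revealed in full and the agents share all information instantly.

### C. Regret Targets

Let $\mathcal M\subseteq[0,1/2]$ be nonempty. An algorithm *meets the targets* $\{R_\nu\}_{\nu\in\mathcal M}$ up to time $T$ if $\operatorname{Net-Reg}(t)\le R_\nu(t)$ for all $t\in[T]$, all $\nu\in\mathcal M$ and all instances in $\mathcal F_\nu$. For randomized algorithms this is required in expectation on each fixed instance. The *envelope* of the targets is
$$\rho(t)=\inf_{\nu\in\mathcal M}\{R_\nu(t)+\nu t/4\}.\tag{1}$$

A nonnegative sequence $\rho$ is *regular* if $\rho(t)$ is nondecreasing and $\rho(t)/t$ is nonincreasing. Sums, maxima and infima of regular sequences are regular. For a positive sequence $\rho$, define
$$\Gamma(T)=\sum_{t=1}^T\frac1{\rho(t)},\qquad \rho_T^*(\mu)=\max_{t\in[T]}\{\rho(t)-\mu t/4\}.$$
Our goal is to find the least violation compatible with given targets.

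## III. ALGORITHM DESCRIPTION

We first describe a centralized learner. At step $s$ it outputs $\hat x_s\in\mathbb X$ and receives a triple $(d_s,a_s,v_s)$ with $\|d_s\|,\|a_s\|\le1$ and $v_s\ge0$. These represent a loss gradient, a constraint gradient and a violation.

The learner takes a regular sequence $\rho$ with $\rho(s)\ge\sqrt s$, and combines experts $k=0,1,\dots$. Expert $k$ assumes curvature $\mu_k$, starts at step $\tau_k$ and uses stepsizes $\alpha_{k,s}$. We set $\mu_0=0$, $\tau_0=1$ and $\alpha_{0,s}=1/\rho(s)$. For $k\ge1$,
$$\mu_k=2^{-k},\qquad\tau_k=\min\{s:\rho(s)\le\mu_ks\},\qquad\alpha_{k,s}=\frac1{\mu_ks},$$
with $\min\emptyset=\infty$. An expert is thus admitted only when its stepsize has dropped to $1/\rho(s)$. The active experts at step $s$ are $0,\dots,K_s$, where $K_s=\max\{k:\tau_k\le s\}$. Define
$$h_s(y)=v_s+\langle a_s,y-\hat x_s\rangle,\qquad\phi_{k,s}(y)=\langle d_s,y-\hat x_s\rangle+\tfrac{\mu_k}2\|y-\hat x_s\|^2.$$

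**Algorithm 1: Learner with Scheduled Experts**

**Input**: $\rho$ and a point $z^\circ\in\mathbb X$. For $s=1,2,\dots$:

1. For each $k$ with $\tau_k=s$, set $z_{k,s}=z^\circ$. Set $w_{k,s}=1$ if $k=0$, and $w_{k,s}=\mu_k/2$ otherwise.
2. Output $\hat x_s=\sum_{k\le K_s}w_{k,s}z_{k,s}\big/\sum_{k\le K_s}w_{k,s}$ and receive $(d_s,a_s,v_s)$.
3. For each $k\le K_s$, set $q_{k,s}=[h_s(z_{k,s})]_+$ and update
$$z_{k,s+1}=\mathcal P_{\mathbb X}\big(z_{k,s}-\alpha_{k,s}\nabla\phi_{k,s}(z_{k,s})-\tfrac12q_{k,s}a_s\big),\tag{2}$$
$$w_{k,s+1}=w_{k,s}\exp\big(-\tfrac{\mu_k}2\phi_{k,s}(z_{k,s})\big).\tag{3}$$

Update (2) is the Euclidean primal–dual step of [1], applied to a linearized constraint. The surrogate losses and weights follow [5], [6]. Giving one expert a constant weight is an idea of [14], [15]. The admission schedule is what controls the violation.

For the network, divide time into blocks of $L=\max\{1,n(n-1)B\}$ rounds. All agents play the same point during a block and exchange their observations during the next block. Two interleaved learners absorb this delay, as in [16].

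**Algorithm 2: Distributed Implementation at Agent $i$**

**Input**: two copies of Algorithm 1, one for odd and one for even blocks, with the same $\rho$ and $z^\circ$ at all agents. For each block $I$:

1. Play the current output $\hat x$ of the corresponding copy throughout $I$.
2. Set $d^i=\frac1L\sum_{t\in I}\nabla l_{i,t}(\hat x)$. Let $t'\in I$ maximize $\|[g_{i,t}(\hat x)]_+\|$, and let $v^i$ be the maximum. If $v^i=0$, set $a^i=0$. Otherwise set
$$\lambda=[g_{i,t'}(\hat x)]_+/v^i,\qquad a^i=\nabla g_{i,t'}(\hat x)^\top\lambda.$$
3. Split the next block into $n$ parts of length $(n-1)B$. During part $j$, broadcast $(d^j,a^j,v^j)$ whenever it is held. Omit this step if $n=1$.
4. Give the copy the triple $(\frac1n\sum_jd^j,a^{j'},v^{j'})$, where $j'$ is the smallest maximizer of $v^j$.

Algorithm 2 uses gradient feedback and messages of $2p+1$ numbers. It does not use $\mu$, $\epsilon$, $x^\circ$, $T$ or mixing matrices. Unlike the algorithm of [1], it needs agent labels, $n$, $B$ and all the bounds in Assumption 1.

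## IV. PERFORMANCE ANALYSIS

### A. Preliminary Results

**Lemma 1.** Let $y\in\mathbb X$ satisfy $h_s(y)\le0$ for all $s\in[S]$. For every $\mu\in(0,1/2]$, Algorithm 1 satisfies
$$\sum_{s=1}^S\langle d_s,\hat x_s-y\rangle\le6\rho(S),\tag{4a}$$
$$\sum_{s=1}^S\Big(\langle d_s,\hat x_s-y\rangle-\frac\mu2\|\hat x_s-y\|^2\Big)\le13\rho_S^*(\mu)+\frac9\mu\log(2S),\tag{4b}$$
$$\sum_{s=1}^Sv_s^2\le2+50\Gamma(S).\tag{4c}$$
If also $h_s(y)\le-\epsilon$ whenever $v_s>0$, then
$$\epsilon\sum_{s=1}^Sv_s\le1+25\Gamma(S).\tag{4d}$$

*Proof.* See Appendix B.

### B. Unknown Curvature Scenario

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and $\rho$ is regular with $\rho(t)\ge\sqrt t$. For every $T$, Algorithm 2 satisfies
$$\operatorname{Net-Reg}(T)\le13L\rho(T),\qquad\operatorname{Net-CCV}(T)\le\sqrt{nLT(5+100\Gamma(T))}.\tag{5a}$$
If Assumption 4 holds with $\mu>0$, then
$$\operatorname{Net-Reg}(T)\le L\Big(26\rho_T^*(\mu)+\frac{19}\mu\log(2T)\Big).\tag{5b}$$
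If Assumption 3 holds, then
$$\operatorname{Net-CCV}(T)\le\frac{\sqrt nL}\epsilon\big(3+50\Gamma(T)\big).\tag{5c}$$

*Proof.* See Appendix C.

If $\rho(t)=o(t)$, then $\rho_T^*(\mu)$ is bounded in $T$, so the regret is logarithmic for every $\mu>0$. In contrast, (5c) does not improve with $\mu$. We now show that this is unavoidable.

### C. Gradient Feedback Scenario

For targets with envelope $\rho$, put $\hat\rho(t)=\max\{\rho(t),\sqrt t/\epsilon\}$.

**Theorem 2.** Let the targets be regular, and let $t_*$ be the least $t$ with $256\hat\rho(t)\le t$. Let $T\ge t_*$, $\mathbb X=\mathbb B$ and $p\ge(T/(\epsilon\hat\rho(T)))^2\log T$. If a deterministic algorithm with gradient feedback meets the targets up to time $T$, then on some instance in $\mathcal F_{1/2}$,
$$\operatorname{Net-CCV}(T)\ge\frac{\sqrt n}{2^{18}\epsilon}\sum_{t=t_*}^T\frac1{\hat\rho(t)}.\tag{6}$$

*Proof.* See Appendix D.

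Adding $\frac\nu2\|x-x_{i,t}\|^2$ to a loss leaves the feedback unchanged. One run can therefore be judged as nearly flat for its regret and as strongly convex for its violation. The regret guarantee then pushes the agents repeatedly to points that a new constraint can exclude.

Constraints in fresh coordinates appear in [9], and growing phases that force such visits appear in [10], [11]. To obtain the whole sum in (6), we rotate the objective slowly between phases, so that earlier phases leave the agents little spare regret.

**Corollary 1.** Let the targets be regular, with $R_0(t)\ge\sqrt t$ if $0\in\mathcal M$, $R_\nu(t)\ge\log(et)/\nu$ for $\nu>0$, and envelope $\rho(t)=o(t)$.

1. Algorithm 2 with this $\rho$ meets the targets $\{45LR_\nu\}$ and has violation $\mathcal O(\Gamma(T))$ on $\mathcal F_0$.
2. For any constant $C\ge1$, every deterministic method with gradient feedback that meets $\{CR_\nu\}$ has worst-case violation $\Omega(\Gamma(T))$ on $\mathcal F_{1/2}$.

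*Proof.* See Appendix F.

The optimal violation is therefore $\Theta(\Gamma(T))$ on every class $\mathcal F_\mu$.

### D. Local Feedback Scenario

An agent might try to measure the curvature by extra or random queries. The next result shows that this does not suffice.

**Theorem 3.** Consider arbitrary targets. Let $\delta\in(0,1/4]$ and $t_1\in[T]$ satisfy $64\hat\rho(t)\le\delta t$ for $t_1\le t\le T$. Let $\mathbb X=\mathbb B$ and $p\ge3(\epsilon\delta)^{-2}\log T\log(QT)$. If a randomized algorithm with $Q$ local queries per round meets the targets up to time $T$, then on some fixed instance in $\mathcal F_{1/2}$,
$$\mathbb E[\operatorname{Net-CCV}(T)]\ge\frac{\sqrt n}{256\epsilon\delta}\Big(1+\Big\lfloor\frac{\log(T/t_1)}{\log\lceil128/\delta\rceil}\Big\rfloor\Big).\tag{7}$$
In this instance every loss is a quadratic whose Hessian is half the identity, every constraint is affine, and the origin is a Slater point.

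*Proof.* See Appendix E.

The agents see curvature wherever they look. They still cannot rule out that the loss is flat in a direction that only future constraints will identify. Hiding random directions from an oracle is a standard device in complexity bounds; see, e.g., [17].

**Corollary 2.** Consider randomized methods with local feedback, where $Q$ is polynomial in $p$ and $T$.

1. Let $V(T)\ge1$. A method with $o(T)$ regret on each $\mathcal F_\mu$, $\mu>0$, and $\mathcal O(V(T))$ violation on $\mathcal F_{1/2}$ exists if and only if $V(T)/\log T\to\infty$. In that case Algorithm 2 attains this violation on $\mathcal F_0$, with $\mathcal O(\log T)$ regret on each $\mathcal F_\mu$, $\mu>0$.
2. For $c\in[1/2,1)$, regret $\mathcal O(T^c)$ on $\mathcal F_0$ forces worst-case violation $\Omega(T^{1-c})$ on the quadratic instances of Theorem 3.

*Proof.* See Appendix F.

Theorems 2 and 3 also cover algorithms that know $T$ and promise regret $R_\nu(T)$ only at that time. After any round $t$, continue the instance with constraints $-\epsilon$ and losses $\frac14\|x-u\|^2$, where $u$ is optimal for the first $t$ rounds. Regret cannot then decrease, so the algorithm meets the constant targets $R_\nu(t)=R_\nu(T)$.

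### E. Stored Functions Scenario

The ban on querying earlier losses cannot be dropped.

**Theorem 4.** Let $n=1$, and suppose the agent stores all past loss and constraint functions. There is a deterministic algorithm, independent of $\mu$, $\epsilon$ and $T$, such that on every $\mathcal F_\mu$,
$$\max\{\operatorname{Net-Reg}(T),\ \epsilon\operatorname{Net-CCV}(T)\}\le C\min\{\sqrt T,\ \mu^{-1}\log(2T)\},$$
where $C$ is an absolute constant and $1/0=\infty$.

*Proof.* See Appendix G.

## V. EXAMPLES

We evaluate the bounds for three choices of $\rho$ under Slater's condition. The lower bounds in Examples 2 and 3 concern deterministic methods with gradient feedback.

**Example 1 (polynomial violation).** Let $\rho(t)=t^c$ with $c\in[1/2,1)$. Then $\rho_T^*(\mu)\le(4/\mu)^{c/(1-c)}$, so the regret is
$$\mathcal O\big(\min\{T^c,\ \mu^{-c/(1-c)}+\mu^{-1}\log T\}\big).$$
The violation is $\mathcal O(T^{1-c})$, which is optimal by Corollary 2. At the same violation rate, [1, Theorem 3] gives regret $\mathcal O(T^{1-c})$ for strongly convex losses.

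**Example 2 (a conservative estimate).** Suppose the agents know only that $\mu\ge\underline\mu$, where $0<\underline\mu\le1/256$. Taking $\rho(t)=\max\{\sqrt t,\underline\mu t/4\}$ gives $\rho_T^*(\mu)\le1/\mu$. The regret is $\mathcal O(\mu^{-1}\log T)$ and the violation is $\mathcal O(\underline\mu^{-1}\log T)$.

Conversely, logarithmic regret on $\mathcal F_{\underline\mu}$ gives $\hat\rho(t)\le\underline\mu t$ for large $t$. Then (6) forces violation $\Omega(\underline\mu^{-1}\log T)$ on $\mathcal F_{1/2}$. Regret depends on the true curvature, while violation depends on the estimate.

**Example 3 (violation $\log^2T$).** Taking $\rho(t)=\max\{\sqrt t,t/\log(et)\}$ gives violation $\mathcal O(\log^2T)$ and regret $\mathcal O(e^{4/\mu}+\mu^{-1}\log T)$.

The exponential constant is necessary. Suppose a method has violation at most $A\log^2T$ on $\mathcal F_{1/2}$ for $T\ge2$, and regret at most $C_\mu\log(et)$ on $\mathcal F_\mu$, where $\mu\le1/256$ and $C_\mu\ge1/\epsilon$. With $\mathcal M=\{\mu\}$, we have $\hat\rho(t)\le\mu t$ for $t\ge t_0=\lceil(4C_\mu/\mu)^2\rceil$. Applying (6) at $T=t_0^2$ gives
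$$4A\log^2t_0\ge2^{-18}(\epsilon\mu)^{-1}\log t_0.$$
Hence $C_\mu=e^{\Omega(1/\mu)}$ as $\mu\to0$.

## VI. CONCLUSION

This paper determined the cost of not knowing the strong convexity parameter under Slater's condition. Regret can remain logarithmic, while the optimal violation is the reciprocal sum of the regret envelope and does not benefit from the actual curvature.

Three gaps remain. The lower bounds use a dimension that grows with $T$, although only polylogarithmically in Corollary 2(1), so fixed dimension is not settled. The upper and lower bounds differ by the network factor $L$. Under local feedback, (7) loses a factor $\log(1/\delta)$ when the violation is nearly logarithmic.

## APPENDIX

### A. Useful Lemmas

The first lemma adapts the analysis of [1] to a single expert. We omit the index $k$, except in $\mu_k$.

**Lemma 2.** Let $z_s\in\mathbb X$ follow (2) for $\tau\le s\le S$, with arbitrary $\hat x_s\in\mathbb X$ and stepsizes $\alpha_s\in(0,1]$. Let $y\in\mathbb X$ satisfy $h_s(y)\le0$ at these steps. Then
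$$\sum_{s=\tau}^S\big(\tfrac12q_s^2-q_sh_s(y)\big)\le1+8\sum_{s=\tau}^S\alpha_s,\tag{8}$$
$$\sum_{s=\tau}^S\big(\phi_s(z_s)-\phi_s(y)\big)\le\frac A2+\frac52\sum_{s=\tau}^S\alpha_s.\tag{9}$$
Here (9) holds with $A=\mu_k(\tau-1)$ if $\alpha_s=1/(\mu_ks)$, and with $A=1/\alpha_S$ if $\mu_k=0$ and $\alpha_s$ is nonincreasing.

*Proof.* Put $\omega_s=\nabla\phi_s(z_s)$ and $D_s=\|z_s-y\|^2\le1$. Since $\|\omega_s\|\le3/2$,
$$\|\alpha_s\omega_s+\tfrac12q_sa_s\|^2\le5\alpha_s^2+\tfrac12q_s^2.$$
Also $q_s\langle a_s,z_s-y\rangle=q_s^2-q_sh_s(y)$. Nonexpansiveness of the projection gives
$$2\alpha_s\langle\omega_s,z_s-y\rangle+\tfrac12q_s^2-q_sh_s(y)\le D_s-D_{s+1}+5\alpha_s^2.\tag{10}$$
The first term is at least $-3\alpha_s$, so summing gives (8).

Next, $\phi_s(z_s)-\phi_s(y)=\langle\omega_s,z_s-y\rangle-\mu_kD_s/2$. Dropping the nonnegative terms involving $q_s$ in (10) bounds this by
$$\frac{D_s-D_{s+1}}{2\alpha_s}-\frac{\mu_k}2D_s+\frac52\alpha_s.$$
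If $\alpha_s=1/(\mu_ks)$, the first two terms equal $\frac{\mu_k}2((s-1)D_s-sD_{s+1})$ and telescope. In the other case, summation by parts bounds their sum by $1/(2\alpha_S)$. ∎

**Lemma 3.** In Algorithm 1, let $M_k=-\sum_{s=\tau_k}^S\phi_{k,s}(z_{k,s})$. Then
$$M_0+\sum_{k=1}^{K_S}e^{\mu_kM_k/2}\le K_S.$$

*Proof.* Let $r_{k,s}=\langle d_s,\hat x_s-z_{k,s}\rangle$. The definition of $\hat x_s$ gives $\sum_{k=0}^{K_s}w_{k,s}r_{k,s}=0$, and $w_{0,s}=1$ for all $s$.

For $k\ge1$, the exponent in (3) is at most $\theta-\theta^2$, where $\theta=\mu_kr_{k,s}/2\in[-1/4,1/4]$. Since $e^{\theta-\theta^2}\le1+\theta$ on this interval,
$$\sum_{k=1}^{K_s}\frac2{\mu_k}(w_{k,s+1}-w_{k,s})\le\sum_{k=1}^{K_s}w_{k,s}r_{k,s}=-r_{0,s}.$$
Sum over $s\in[S]$, and use $2w_{k,\tau_k}/\mu_k=1$ and $2w_{k,S+1}/\mu_k=e^{\mu_kM_k/2}$. ∎

The last lemma is the building block of both lower bounds.

**Lemma 4.** Let $\delta\in(0,1/4]$ and $N=\lfloor(8\epsilon\delta)^{-2}\rfloor$. For orthonormal vectors $\zeta,b_1,\dots,b_{N'}$ with $N'\le N$, define
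$$\xi(x)=4\langle\zeta,x\rangle-1,\qquad\gamma_k(x)=\epsilon\xi(x)-\tfrac12\langle b_k,x\rangle,\qquad u=\frac{1+\delta}4\zeta+2\epsilon\delta\sum_{k=1}^{N'}b_k.$$
Then $\|\nabla\gamma_k\|\le1$, $\gamma_k(0)=-\epsilon$, $\gamma_k(u)=0$, $\xi(u)=\delta$ and $u\in\mathbb B$. Moreover, $N\epsilon\delta/2\ge1/(256\epsilon\delta)$. If $64\hat\rho(t)\le\delta t$, then $N\le t/2^{18}$.

*Proof.* The identities follow by substitution. We have $\|\nabla\gamma_k\|^2=16\epsilon^2+1/4\le1$ and $\|u\|^2\le(5/16)^2+1/16<1/4$. The remaining claims follow from $N\ge\frac12(8\epsilon\delta)^{-2}$ and from $\epsilon\delta\ge64/\sqrt t$, respectively. ∎

The hard instances consist of epochs, each with its own copy of these objects. All agents receive the same scalar constraint, and their losses have the same affine part $\ell_t$. There are three types of round.

- In the $k$-th *cut round* of an epoch, $\ell_t=0$ and the constraint is $\gamma_k$.
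- In a *loss round*, $\ell_t=-\xi/8$ and the constraint is the constant $-\epsilon$.
- In an *idle round*, $\ell_t=0$ and the constraint is $-\epsilon$.

Thus $\|\nabla\ell_t\|\le1/2$, and the origin is a Slater point. Write $\bar x_t=\frac1n\sum_ix_{i,t}$. A cut round contributes at least $\sqrt n\,\gamma_k(\bar x_t)$ to Net-CCV. After the last epoch, we use the loss $\frac14\|x\|^2$ and the constraint $-\epsilon$.

### B. Proof of Lemma 1

By regularity, every active expert has $\alpha_{k,s}\le1/\rho(s)\le1$. For $k\ge1$ the stepsizes double with $k$, and $2^{K_s}\le s/\rho(s)$ if $K_s\ge1$. Hence
$$\sum_{k=0}^{K_s}\alpha_{k,s}\le\frac3{\rho(s)},\qquad2K_S\le\frac S{\rho(S)}\le\min\{\rho(S),\Gamma(S),S\}.\tag{11}$$
Also $\tau_k\ge4^k$, because $\rho(s)\ge\sqrt s$.

**(i)** Lemma 3 and (11) give $M_0\le\rho(S)/2$. Add (9) for expert $0$ and use $\Gamma(S)\le2\sqrt S\le2\rho(S)$. This gives (4a).

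**(ii)** Choose $k\ge1$ with $\mu/2<\mu_k\le\mu$, and put $s_0=\min\{S,\tau_k-1\}$. Then $\rho(s_0)>\mu_ks_0>\mu s_0/2$, so $\rho(s_0)\le2\rho_S^*(\mu)$. By (4a), the first $s_0$ steps contribute at most $6\rho(s_0)$ to (4b).

Suppose $S\ge\tau_k$. Since $M_0\ge-S$, Lemma 3 gives $M_k\le2\mu_k^{-1}\log(2S)$. By (9), the remaining steps contribute at most
$$-\sum_{s=\tau_k}^S\phi_{k,s}(y)\le M_k+\frac{\mu_ks_0}2+\frac5{2\mu_k}\log S\le\frac{\rho(s_0)}2+\frac9\mu\log(2S).$$
Adding the two parts gives (4b).

**(iii)** Summing (8) over the experts and using (11),
$$\sum_{s=1}^S\sum_{k=0}^{K_s}\big(\tfrac12q_{k,s}^2-q_{k,s}h_s(y)\big)\le1+25\Gamma(S).$$
Both $\frac12q_{k,s}^2$ and $-q_{k,s}h_s(y)$ are nonnegative. Since $h_s$ is affine and $\hat x_s$ is a convex combination of the $z_{k,s}$, we have $v_s=h_s(\hat x_s)\le\max_kq_{k,s}$. Keeping a maximizing $k$ at each step gives (4c) and (4d). ∎

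### C. Proof of Theorem 1

While some agent lacks a triple, any $B$ consecutive rounds contain an edge from the agents that hold it to the others. So each triple reaches everyone within $(n-1)B$ rounds. By induction, all agents hold identical copies of the two learners, each updated before its next block.

Consider a block $I\subseteq[T]$ with decision $\hat x$, triple $(d,a,v)$ and affine function $h$. Assumption 1 gives $\|d\|,\|a\|\le1$. If $v=0$, then $h\equiv0$. Otherwise, for the selected agent $j'$ and round $t'$, convexity gives
$$h(y)=\lambda^\top\big(g_{j',t'}(\hat x)+\nabla g_{j',t'}(\hat x)(y-\hat x)\big)\le\lambda^\top g_{j',t'}(y).\tag{12}$$
Here $\lambda\ge0$ is a unit vector. Thus $h\le0$ on $\mathcal X_T$, and $h(x^\circ)\le-\epsilon$ under Assumption 3. Moreover, for $y\in\mathbb X$ and $t\in I$,
$$\sum_{r\in I}\big(l_r(\hat x)-l_r(y)\big)\le L\Big(\langle d,\hat x-y\rangle-\frac\mu2\|\hat x-y\|^2\Big),\qquad\|[g_t(\hat x)]_+\|\le\sqrt n\,v,$$
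where $\mu=0$ for general convex losses.

At most $L$ rounds belong to an incomplete block. Each adds at most $1$ to the regret. Each also has violation at most $\sqrt n$, because the argument of (12) with $y\in\mathcal X_T$ gives $\|[g_{i,t}(\hat x)]_+\|\le1$.

Apply Lemma 1 to each copy. Its bounds are nondecreasing in $S$, and $S\le T$. Then (4a) gives the regret bound in (5a), (4b) gives (5b), and (4d) with $y=x^\circ$ gives (5c). Finally, (4c) bounds the sum of squared violations by $nL(5+100\Gamma(T))$, and the Cauchy–Schwarz inequality completes (5a). ∎

### D. Proof of Theorem 2

**(i) Epochs.** Put $T_0=T$. Let $T_{r+1}$ be the largest $t\ge1$ with $\hat\rho(t)\le\hat\rho(T_r)/16$, or $0$ if there is none. Regularity gives $T_{r+1}\le T_r/16$, and maximality gives
$$\sum_{T_{r+1}<t\le T_r}\frac1{\hat\rho(t)}\le\frac{16T_r}{\hat\rho(T_r)}.$$
List the values $T_r\ge t_*$ as $t_1<\dots<t_J=T$, and put $t_0=0$. Then
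$$\sum_{j=1}^J\frac{t_j}{\hat\rho(t_j)}\ge\frac1{16}\sum_{t=t_*}^T\frac1{\hat\rho(t)}.\tag{13}$$

Epoch $j$ consists of the rounds $t_{j-1}<t\le t_j$. Put $\delta_j=64\hat\rho(t_j)/t_j$, so that $1/4\ge\delta_1\ge\dots\ge\delta_J$. Define unit vectors
$$\zeta_1=\mathbf e_1,\qquad\zeta_{j+1}=(1-\delta_j)\zeta_j+\sqrt{1-(1-\delta_j)^2}\,\mathbf e_{j+1}.$$
Let $N_j$ and $\xi_j$ be as in Lemma 4 for $\delta_j$ and $\zeta_j$.

**(ii) The run.** Once epoch $j$ has had $N_j$ cuts, its remaining rounds are idle. Before that, round $t$ is a loss round if $\xi_j(\bar x_t)<\delta_j/2$, and a cut round otherwise. Each cut uses $b=\pm\mathbf e_r$ for an unused coordinate $r>J$, with the sign chosen so that $\langle b,\bar x_t\rangle\le0$. It contributes at least $\sqrt n\,\epsilon\delta_j/2$ to the violation. Since $J\le\log T$, the number of coordinates needed is at most $J(1+N_J)\le p$.

For $\nu\in[0,1/2]$, let $\mathcal I_\nu$ be the instance with these constraints and the losses
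$$l_{i,t}(x)=\ell_t(x)+\tfrac\nu2\|x-x_{i,t}\|^2.$$
It belongs to $\mathcal F_\nu$. The feedback does not depend on $\nu$, so all $\mathcal I_\nu$ produce the same decisions.

On $\mathcal I_\nu$ we have $\frac1n\sum_il_t(x_{i,t})\ge\ell_t(\bar x_t)$ and $l_t(u)\le\ell_t(u)+\nu/2$ for $u\in\mathbb B$. The targets therefore imply, for every $u\in\mathcal X_{t_j}$,
$$\sum_{t=1}^{t_j}\big(\ell_t(\bar x_t)-\ell_t(u)\big)\le\inf_{\nu\in\mathcal M}\{R_\nu(t_j)+\nu t_j/2\}\le2\hat\rho(t_j).\tag{14}$$

**(iii) Every epoch has all its cuts.** Suppose epoch $j$ has fewer than $N_j$ cuts. Let $u$ be the point of Lemma 4 built from the cuts of this epoch. For an earlier epoch $j'<j$,
$$\xi_{j'}(u)=(1+\delta_j)\prod_{r=j'}^{j-1}(1-\delta_r)-1\in\Big[-\sum_{r=j'}^{j-1}\delta_r,\ 0\Big],$$
where the upper bound uses $\delta_j\le\delta_{j-1}$. The point $u$ is orthogonal to the vectors $b$ of earlier epochs. Hence it satisfies their cuts, and $u\in\mathcal X_{t_j}$.

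A loss round of epoch $j'$ contributes
$$\tfrac18\big(\xi_{j'}(u)-\xi_{j'}(\bar x_t)\big)\ge-\tfrac3{16}\sum_{r=j'}^{j-1}\delta_r$$
to the left side of (14), and other rounds contribute zero. So all earlier epochs together contribute at least
$$-\frac3{16}\sum_{r<j}\delta_rt_r=-12\sum_{r<j}\hat\rho(t_r)\ge-0.8\,\hat\rho(t_j).$$

Epoch $j$ has at least $\frac{15}{16}t_j-N_j\ge0.9t_j$ loss rounds. Each contributes at least $\delta_j/16$, for a total of at least $3.6\hat\rho(t_j)$. The left side of (14) is thus at least $2.8\hat\rho(t_j)$, a contradiction.

**(iv) The violation.** By Lemma 4, epoch $j$ of $\mathcal I_{1/2}$ has violation at least
$$\frac{\sqrt n}{256\epsilon\delta_j}=\frac{\sqrt n\,t_j}{2^{14}\epsilon\hat\rho(t_j)}.$$
Summing over $j$ and using (13) gives (6). ∎

### E. Proof of Theorem 3

**(i) A random instance.** Let $\Lambda=\lceil128/\delta\rceil$, $t_0=0$ and $t_j=t_1\Lambda^{j-1}$ for $j\ge1$. Let $J$ be the largest index with $t_J\le T$; this is the last factor in (7). Epoch $j$ consists of the rounds $t_{j-1}<t\le t_j$. It uses Lemma 4 with $\delta$ and $\zeta_j=\mathbf e_j$.

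Put $H=\lceil32\log(QT^2)\rceil$. Each cut vector $b_{j,k}$, $j\in[J]$, $k\in[N]$, is supported on its own set of $H$ further coordinates. Its entries there are independent and uniform on $\{\pm H^{-1/2}\}$. Since $J\le\log T$ and $H\le66\log(QT)$, we need $J(1+NH)\le p$ coordinates.

For $t$ in epoch $j$, let $k(t)$ count the cuts of this epoch up to and including round $t$. Define
$$c_t=\frac{1+\delta}4\zeta_j+2\epsilon\delta\sum_{k\le k(t)}b_{j,k},\qquad u_j=\frac{1+\delta}4\zeta_j+2\epsilon\delta\sum_{k\le N}b_{j,k}.$$
Every agent has the loss $\ell_t(x)+\frac14\|x-c_t\|^2$. Call this instance $\mathcal I$. By Lemma 4, $c_t\in\mathbb B$, so $\mathcal I\in\mathcal F_{1/2}$. Cuts of earlier epochs take the value $-\epsilon$ at $u_j$, so $u_j\in\mathcal X_{t_j}$.

The round types are fixed recursively and are not random. The types before round $t$ determine the law of $\bar x_t$ on $\mathcal I$, over the signs and the algorithm's random seed. After $N$ cuts, the rest of the epoch is idle. Before that, round $t$ is a loss round if $\mathbb E[\xi_j(\bar x_t)]<\delta/2$, and a cut round otherwise.

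The vector used in a cut round has mean zero and is independent of $\bar x_t$. Each cut therefore contributes at least $\sqrt n\,\epsilon\delta/2$ in expectation. If every epoch has $N$ cuts, Lemma 4 gives (7) on average over the signs, and hence for some fixed signs. So suppose that epoch $j$ has fewer than $N$ cuts.

**(ii) A flatter instance.** For $t$ in epoch $j$, the vector $\chi_t=u_j-c_t$ is nonzero and orthogonal to $c_t$. Fix $\nu\in\mathcal M$. Form $\tilde{\mathcal I}$ from $\mathcal I$ by replacing the losses of epoch $j$ with $\ell_t+\psi_t$, where
$$\psi_t(x)=\frac14\|x-c_t\|^2-\frac{1-2\nu}{4\|\chi_t\|^2}\Big[\langle\chi_t,x\rangle-\frac\delta{32}\Big]_+^2.$$

Take orthonormal coordinates with one axis along $\chi_t$. In them, $\psi_t$ is a sum of continuously differentiable, piecewise quadratic functions of one variable, with second derivatives in $\{\nu,1/2\}$. Both $\psi_t$ and its gradient vanish at $c_t$. Hence $\psi_t$ is nonnegative and $\nu$-strongly convex, and $\|\nabla\psi_t\|\le1/2$ on $\mathbb B$. Thus $\tilde{\mathcal I}\in\mathcal F_\nu$ for every choice of signs.

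Let $W=\|\chi_t\|^2=\langle\chi_t,u_j\rangle\le1/4$. Since $[W-\delta/32]_+^2\ge W(W-\delta/16)$,
$$\psi_t(u_j)\le\frac{\nu W}2+\frac\delta{64}\le\frac\nu4+\frac\delta{64}.\tag{15}$$

**(iii) The two runs almost always agree.** On $\mathcal I$, a query $x\in\mathbb B$ in round $t$ depends only on the seed and the cut vectors used up to that round. It is therefore independent of $\chi_t$. Given $x$, the quantity $\langle\chi_t,x\rangle$ is a sum of independent signs whose squared coefficients total at most $\sigma^2=\delta^2/(64H)$.

By Hoeffding's inequality [18], such a sum is at least $\theta>0$ with probability at most $e^{-\theta^2/(2\sigma^2)}$. So
$$\Pr\big(\langle\chi_t,x\rangle\ge\delta/32\big)\le e^{-H/32}\le\frac1{QT^2}.$$
With probability at least $1-1/T$, every query in epoch $j$ thus lies in an open set on which the two losses agree. On this event, induction over the queries shows that the runs on $\mathcal I$ and $\tilde{\mathcal I}$ with the same seed coincide through round $t_j$. Each $\ell_t$ varies by at most $1/2$ on $\mathbb B$, so the expected sums of $\ell_t(\bar x_t)$ over the epoch differ by at most $1/2$.

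**(iv) The contradiction.** We bound the expected regret on $\tilde{\mathcal I}$ against $u_j$. Earlier epochs contribute at least $-t_{j-1}\ge-\delta t_j/128$. Epoch $j$ has at least $t_j-t_{j-1}-N\ge0.9t_j$ loss rounds. On $\mathcal I$, each of them has $\mathbb E[\ell_t(\bar x_t)-\ell_t(u_j)]\ge\delta/16$. Using (iii), $\psi_t\ge0$ and (15),
$$R_\nu(t_j)+\frac{\nu t_j}4\ge\delta t_j\Big(\frac{0.9}{16}-\frac1{128}-\frac1{64}\Big)-\frac12\ge\frac{\delta t_j}{32}-\frac12\ge2\hat\rho(t_j)-\frac12.$$
Taking the infimum over $\nu\in\mathcal M$ gives $\rho(t_j)\ge2\hat\rho(t_j)-1/2$. This is impossible, since $\hat\rho(t_j)\ge\max\{\rho(t_j),8\}$. ∎

### F. Proofs of Corollaries 1 and 2

**Corollary 1.** Since $1/\nu+\nu t/4\ge\sqrt t$, the envelope satisfies $\rho(t)\ge\sqrt t$. By (1) and monotonicity of the targets, $\rho_T^*(\nu)\le R_\nu(T)$, and $\rho\le R_0$ if $0\in\mathcal M$. Theorem 1 gives the first claim.

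For the targets $\{CR_\nu\}$, the sequence $\hat\rho$ is at most $C\rho/\epsilon$. Hence $t_*$ is finite. Also $\Gamma(T)\to\infty$, because $\rho(t)\le t\rho(1)$. Theorem 2 gives the second claim. ∎

**Corollary 2.** For each $T$, the dimension condition of Theorem 3 holds for large $p$, since $\log Q=\mathcal O(\log(pT))$.

If the regret is $o(T)$ on each $\mathcal F_\mu$, $\mu>0$, then the corresponding targets have $\hat\rho(t)=o(t)$. For each fixed $\delta$, Theorem 3 applies with $t_1$ independent of $T$. The worst-case violation divided by $\log T$ therefore has lower limit at least
$$\big(256\epsilon\delta\log\lceil128/\delta\rceil\big)^{-1}.$$
Letting $\delta\to0$ proves necessity in the first claim.

For sufficiency, let $\kappa(t)=\inf_{s\ge t}V(s)/\log(es)$. This sequence is positive, nondecreasing and unbounded. Put
$$\rho(t)=\max\Big\{\sqrt t,\ \max_{s\in[t]}\frac s{\kappa(s)}\Big\}.$$
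Clearly $\rho$ is nondecreasing. For $t<s\le t'$ we have $s/(\kappa(s)t')\le1/\kappa(t)\le\rho(t)/t$, so $\rho(t)/t$ is nonincreasing. Splitting the inner maximum at $s=\sqrt t$ shows that $\rho(t)=o(t)$. Finally,
$$\Gamma(T)\le\sum_{t=1}^T\frac{\kappa(t)}t\le\kappa(T)\log(eT)\le V(T).$$
Theorem 1 now gives the stated bounds.

For the second claim, apply Theorem 3 for large $T$ with $\mathcal M=\{0\}$, $t_1=T$ and $\delta=64\hat\rho(T)/T=\mathcal O(T^{c-1})$. ∎

### G. Proof of Theorem 4

The algorithm halves its curvature guess when a regret test fails. A related loss test is used in [11].

In phase $k=1,2,\dots$, the agent plays the iterate of (2) with curvature $\mu_k$ and stepsize $2^k/s$. The clock $s$ starts at $4^k+1$, and the triples are formed as in Algorithm 2 with $L=1$. Thus $\hat x_s=z_{k,s}$ and $\phi_{k,s}(z_{k,s})=0$. Put
$$U_k(r)=2^k\big(1+\log(1+r/4^k)\big).$$
After the $r$-th round of the phase, say at time $t$, the agent computes the regret of the phase against the best point of $\mathcal X_t$. It ends the phase if this exceeds $3U_k(r)$.

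The stepsizes of these $r$ rounds sum to at most $2^k\log(1+r/4^k)$. By (9), (12) and Assumption 4, the regret of the phase is at most
$$\tfrac52U_k(r)+\tfrac12[\mu_k-\mu]_+\,r.$$
So a phase can end only if $\mu_k>\mu$ and $r>4^k$. The last phase $K$ reached by time $T$ therefore satisfies $2^{K-1}\le\min\{\sqrt T,1/\mu\}$.

Since $\mathcal X_T\subseteq\mathcal X_t$, the test bounds the contribution of phase $k$ to the regret by $3U_k(T)+1$. By (8) with $y=x^\circ$, its violation is at most $8U_k(T)/\epsilon$. It remains to bound $\sum_{k\le K}U_k(T)$.

This sum is at most $2^{K+1}(1+\log(1+T))=\mathcal O(\mu^{-1}\log(2T))$. Using $\log(1+x)\le4x^{1/4}$, it is also at most
$$2^{K+1}+4T^{1/4}\sum_{k\le K}2^{k/2}=\mathcal O(\sqrt T).\qquad∎$$
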